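\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\lmin}{\underline{\lambda}}
\newcommand{\lmax}{\overline{\lambda}}
\newcommand{\X}{\mathcal{X}}

\begin{document}

\title{A Short Convergence Proof for Accelerated\\ Gradient Methods in Networked Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of Ghadimi, Shames and Johansson for the multi-step weighted gradient method. Read literally, that theorem is false, and two-node examples show which corrections it needs. We prove the corrected statement in full: the range of convergent step-sizes, the exact convergence factor, and the optimal parameters. Convergence is local for twice continuously differentiable losses and global for quadratic ones. The proof completes the square in one quadratic form in two ways, which gives an explicit norm that contracts at every iteration. It needs no companion matrix, no analysis of real and complex characteristic roots, and no spectral radius formula.
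\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{any} resource allocation problems ask a network of agents to minimize a sum of private losses under shared linear constraints. Weighted gradient methods~\cite{HSS80,XiB06} do this with communication between neighbors only, and they keep every iterate feasible. They are slow, however, when the losses or the network are poorly conditioned. Ghadimi, Shames and Johansson~\cite{GSJ12} added Polyak's momentum term~\cite{Pol64} to these methods. Their main result, \cite[Theorem~1]{GSJ12}, gives a range of convergent step-sizes, a convergence factor, and the step-sizes that minimize this factor.

Results of this kind have been proved in two ways. The first is spectral: one linearizes the iteration, locates the eigenvalues of a companion matrix, and converts its spectral radius into a bound on the iterates. This is the approach of~\cite{Pol64,Pol87,GSJ12} and of recent treatments such as~\cite{KaW24,Hab26}. The second uses an energy function, as in the stability theory of three-level difference schemes~\cite{GuS76,Sam01}. Energies for the heavy-ball method have been given by Orvieto~\cite{Orv23,Orv26}, and by Merkulov and Oseledets~\cite{MeO23} for quadratic problems with conjugate characteristic roots. Liu \emph{et al.}~\cite{Liu26} use an energy to prove local convergence, and then turn to the spectral radius for the sharp factor. We show that one energy of the classical type gives the entire theorem.

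Our contribution has two parts. First, we determine what can be proved. The statement printed in~\cite{GSJ12} fails in four respects, so no proof of it exists, and we give an explicit example for each failure. Second, we prove the corrected statement for the same losses, with the same optimal step-sizes and the same optimal factor. The corrected statement is the networked form of Polyak's local theorem, so it is the proof that we offer as new. It uses only the definition of the derivative and the spectral theorem for symmetric matrices.

Section~\ref{sec:problem} fixes the setting, and Section~\ref{sec:background} recalls the existing arguments. Section~\ref{sec:main} contains the examples and the theorem. Section~\ref{sec:conclusion} concludes, and the proofs are collected in the appendix.

\section{Assumptions and problem setting}\label{sec:problem}

Node $v\in\{1,\dots,n\}$ controls a scalar $x_v$ and has a loss $f_v$. Together, the nodes solve
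\begin{align}
\begin{array}{ll}
\mbox{minimize} & f(x)=\sum_{v} f_v(x_v)\\
\mbox{subject to} & Ax=b,
\end{array}\label{eqn:problem}
\end{align}
where $b$ is in the range of $A$ and $m=\operatorname{rank}A<n$.

\begin{assumption}\label{ass:f}
Every $f_v$ is twice continuously differentiable, and $0<l\leq f_v''\leq u$ on $\mathbf{R}$.
\end{assumption}

Problem~\eqref{eqn:problem} then has a unique solution $x^\star$, and $\nabla f(x^\star)$ lies in the range of $A^\top$. The nodes combine their gradients through a weight matrix $W$, whose sparsity pattern plays no role in the analysis.

\begin{assumption}\label{ass:W}
The matrix $W$ is symmetric and positive semidefinite, satisfies $AW=0$, and has exactly $m$ zero eigenvalues.
\end{assumption}

Symmetry and semidefiniteness are not listed in \cite[Theorem~1]{GSJ12}, but its proof uses both (see also Remark~\ref{rem:nonsym}). Assumption~\ref{ass:W} implies that $W\nabla f(x^\star)=0$ and that the range of $W$ is $\X=\ker A$.

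We write $H=\nabla^2f(x^\star)$, and $\lambda_n(W)$ for the largest eigenvalue of $W$. The matrix $WH$ is similar to $H^{1/2}WH^{1/2}$, so its non-zero eigenvalues are positive. We denote the smallest of them by $\lmin$ and the largest by $\lmax$. The Euclidean norm is $\Vert\cdot\Vert$.

\section{Background on multi-step convergence proofs}\label{sec:background}

The multi-step weighted gradient method starts from feasible points $x(0)$, $x(1)$ and iterates
\begin{align}
x(k+1)=x(k)-\alpha W\nabla f(x(k))+\beta\left(x(k)-x(k-1)\right),\qquad k\geq 1.\label{eqn:method}
\end{align}
Let $e(k)=x(k)-x^\star$ and
\begin{align}
B=(1+\beta)I-\alpha WH,\qquad
s=\max\left\{\vert 1+\beta-\alpha\lmin\vert,\ \vert 1+\beta-\alpha\lmax\vert\right\}.\label{eqn:Bs}
\end{align}
In this notation, \cite[Theorem~1]{GSJ12} asserts that the step-sizes
\begin{align}
0\leq\beta\leq 1,\qquad 0<\alpha<\frac{2(1+\beta)}{u\lambda_n(W)}\label{eqn:printed_range}
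\end{align}
give linear convergence, with
\begin{align}
\Vert e(k+1)\Vert\leq q_0\Vert e(k)\Vert\quad\mbox{for all }k,\qquad q_0=\max\{\sqrt\beta,\ s-\sqrt\beta\}.\label{eqn:printed_claim}
\end{align}
It also asserts that the best factor, and the step-sizes that attain it, are
\begin{align}
q^\star=\frac{\sqrt{\lmax}-\sqrt{\lmin}}{\sqrt{\lmax}+\sqrt{\lmin}},\qquad
\alpha^\star=\frac{4}{\left(\sqrt{\lmax}+\sqrt{\lmin}\right)^2},\qquad
\beta^\star=(q^\star)^2.\label{eqn:optimal}
\end{align}

A complete spectral analysis of~\eqref{eqn:method} has five steps:
\begin{itemize}
\item[(a)] reduce the eigenvalue problem for $\left[\begin{smallmatrix}B&-\beta I\\ I&0\end{smallmatrix}\right]$ to a family of scalar quadratic equations;
\item[(b)] find the largest modulus of their roots, treating real and complex roots separately;
\item[(c)] pass from the spectral radius to a norm bound;
\item[(d)] absorb the Taylor remainder;
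\item[(e)] minimize the resulting factor over $\alpha$ and $\beta$.
\end{itemize}
The Jury stability test shortens (b) and (e); see~\cite{MRJ25}, and also \cite[Lemma~2.4]{GTD23} and~\cite{PVT26}. Step (c) remains, since the companion matrix is in general not normal, and at the optimal step-sizes it is not even diagonalizable. This step is handled by Gelfand's formula or by explicit matrix decompositions~\cite{WLA21,HaJ22}. Our proof replaces (a)--(c) by a single identity.

\section{A contracting norm for the multi-step method}\label{sec:main}

\subsection{Necessary corrections to the statement}

Take two nodes with the same even loss $\varphi$, and let
\begin{align*}
A=\begin{bmatrix}1&1\end{bmatrix},\qquad b=0,\qquad W=\frac12\begin{bmatrix}1&-1\\-1&1\end{bmatrix}.
\end{align*}
Then $x^\star=0$, $\lambda_n(W)=1$ and $\lmin=\lmax=\varphi''(0)$. Feasible points have the form $(t,-t)$, and~\eqref{eqn:method} becomes
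\begin{align*}
t(k+1)=(1+\beta)t(k)-\alpha\varphi'(t(k))-\beta t(k-1).
\end{align*}
All step-sizes in the next two examples satisfy~\eqref{eqn:printed_range}.

\begin{example}\label{ex:quadratic}
Let $\varphi(t)=t^2/2$, with $u=1$.
\begin{itemize}
\item \emph{The value $\beta=1$ must be excluded.} For $\alpha=2$ and $\beta=1$ we have $t(k+1)=-t(k-1)$.
\item \emph{The error need not decrease at every step.} For $\alpha=1$ and $\beta=1/4$, one trajectory begins $1,1,0,-1/4$. It violates~\eqref{eqn:printed_claim} whatever factor is used.
\item \emph{The factor $q_0$ is too small, even asymptotically.} For $\alpha=1/6$ and $\beta=1/4$, the sequence $t(k)=(3/4)^k$ is a trajectory, while $q_0=7/12$.
\end{itemize}
\end{example}

The fourth correction is that convergence is only local. Cycles of the heavy-ball method were found by Lessard, Recht and Packard~\cite{LRP16}, and smooth examples appear in~\cite{GTD23,Liu26}. The following one can be checked by hand.

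\begin{example}\label{ex:cycle}
Let $a=\arccos(-1/4)$, $\beta=1-(\sin a)/(2a)\in(1/2,1)$, $\alpha=1$, and $\varphi(t)=(1+\beta)t^2/2+\cos t$. Assumption~\ref{ass:f} holds with $l=\beta$ and $u=2+\beta$, and the iteration is
\begin{align*}
t(k+1)=\sin t(k)-\beta t(k-1).
\end{align*}
Since $\sin a=2(1-\beta)a$ and $\sin 2a=-(1-\beta)a$, the periodic sequence $a,2a,-a,-2a,a,\dots$ is a trajectory.
\end{example}

\subsection{The convergence theorem}

For $\alpha>0$ and $\beta\geq0$, the correct factor is
\begin{align}
q=\inf\left\{r>\sqrt\beta\;\middle\vert\; r+\frac\beta r>s\right\}
=\begin{cases}\sqrt\beta&\mbox{if }s\leq2\sqrt\beta,\\[1mm]
\frac12\left(s+\sqrt{s^2-4\beta}\right)&\mbox{otherwise.}\end{cases}\label{eqn:q}
\end{align}
It equals $q_0$ when $\beta=0$ or $s\leq 2\sqrt\beta$, which includes the step-sizes~\eqref{eqn:optimal}. In all other cases $q=s-\beta/q>q_0$.

To recover contraction at every step, we measure two consecutive errors together. For $y,z\in\X$ and $r>0$ with $r\geq q$, let
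\begin{align}
\Vert(y,z)\Vert_r^2=y^\top Hy-\frac{2r^2}{r^2+\beta}\,y^\top HBz+r^2z^\top Hz.\label{eqn:norm}
\end{align}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:f} and~\ref{ass:W} hold, and run~\eqref{eqn:method} with $\alpha>0$, $\beta\geq 0$ and feasible $x(0)$, $x(1)$.
\begin{itemize}
\item[(i)] We have $q<1$ if and only if $\beta<1$ and $\alpha<2(1+\beta)/\lmax$. In particular, $q<1$ whenever
\begin{align*}
0\leq\beta<1,\qquad 0<\alpha<\frac{2(1+\beta)}{u\lambda_n(W)}.
\end{align*}
\item[(ii)] Let $q<r<p<1$. Then $\Vert\cdot\Vert_r$ is a norm on $\X\times\X$, and there is $\delta>0$ such that $\Vert(e(1),e(0))\Vert_r\leq\delta$ implies
\begin{align}
\Vert(e(k+1),e(k))\Vert_r\leq p\,\Vert(e(k),e(k-1))\Vert_r\qquad\forall k\geq1.\label{eqn:contraction}
\end{align}
Consequently, with $C$ independent of the initial points,
\begin{align}
\Vert x(k)-x^\star\Vert\leq Cp^k\left(\Vert e(0)\Vert+\Vert e(1)\Vert\right)\qquad\forall k\geq 0.\label{eqn:rate}
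\end{align}
If the losses are quadratic, one may take $\delta=\infty$.
\item[(iii)] The factor $q$ is exact: if $0<p<q$, no bound~\eqref{eqn:rate} holds for all feasible initial points near $x^\star$.
\item[(iv)] The minimum of $q$ over all step-sizes is $q^\star$, and it is attained at $(\alpha^\star,\beta^\star)$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
All proofs are given in the appendix.
\end{IEEEproof}

The larger range in (i) is useful because $(\alpha^\star,\beta^\star)$ always lies in it, whereas this pair can violate~\eqref{eqn:printed_range} when $u$ is large.

The form~\eqref{eqn:norm} has classical origins. For $r=1$ it is the usual energy of a three-level difference scheme. Other values of $r$ arise from the substitution $e(k)\mapsto r^{-k}e(k)$, a standard device in the stability theory of Samarskii and Gulin~\cite{GuS76,Sam01}. For $r=\sqrt\beta$ it is, mode by mode, a multiple of the Lyapunov function of~\cite{MeO23}. The simplification here is that contraction can be read off from two completions of the square, for all step-sizes at once.

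The same identity describes the limiting case $p=q$.

\begin{proposition}\label{prop:quadratic}
In the setting of Theorem~\ref{thm:main}, let the losses be quadratic and $q>0$, and write $\vert y\vert=(y^\top Hy)^{1/2}$. Then
\begin{align*}
\vert e(k+1)\vert\leq q^k\Big(\vert e(1)\vert+k\big(\vert e(1)\vert+q\vert e(0)\vert\big)\Big)\qquad\forall k\geq0.
\end{align*}
Equality holds for the step-sizes~\eqref{eqn:optimal} when $e(0)=e(1)$ is an eigenvector of $WH$ for $\lmax$.
\end{proposition}

For the optimal step-sizes, bounds of this form go back to Golub and Varga~\cite{GoV61}. The equality case shows that Theorem~\ref{thm:main}(ii) cannot in general be extended to $p=q$, in any norm.

\section{Conclusions}\label{sec:conclusion}

The convergence theorem of~\cite{GSJ12} becomes true once $\beta=1$ is excluded, the factor is corrected, contraction is measured on pairs of iterates, and non-quadratic problems are started near the optimizer. Contraction then holds with every factor between $q$ and $1$, and the optimal step-sizes are unchanged. All of this follows from one identity and the condition $r+\beta/r>s$. Setting $r=1$ in this condition gives the range of step-sizes, and comparing the two ends of the spectrum gives the optimal tuning.

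\section*{Appendix}
\setcounter{subsection}{0}

\subsection{Proof of Theorem~\ref{thm:main}}

We use the inner product $\langle y,z\rangle=y^\top Hz$ and its norm $\vert\cdot\vert$. Since $HWH$ is symmetric, $WH$ is self-adjoint. Its range is $\X$, so $\X$ has an orthonormal basis of eigenvectors for the non-zero eigenvalues of $WH$. Hence $B$ is a self-adjoint operator on $\X$ of norm $s$. Because $W\nabla f(x^\star)=0$, the errors stay in $\X$ and satisfy
\begin{align}
e(k+1)=Be(k)-\beta e(k-1)+g(e(k)),\label{eqn:error}
\end{align}
where $g(y)=-\alpha W\left(\nabla f(x^\star+y)-\nabla f(x^\star)-Hy\right)\in\X$. Here $\vert g(y)\vert=o(\vert y\vert)$ as $y\to0$, and $g=0$ for quadratic losses.

The function $r+\beta/r$ is continuous and strictly increasing for $r>\sqrt\beta$, so the set in~\eqref{eqn:q} is the interval $(q,\infty)$. For $r>0$ with $r\geq q$ we can therefore define
\begin{align*}
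\gamma=\sqrt{1-s^2/(r+\beta/r)^2},
\end{align*}
and $\gamma>0$ if $r>q$.

\begin{lemma}\label{lem:square}
Let $r>0$ and $r\geq q$. Then $\Vert\cdot\Vert_r$ is a seminorm, and for all $y,z\in\X$,
\begin{gather}
\gamma\max\{\vert y\vert,\ r\vert z\vert\}\leq\Vert(y,z)\Vert_r\leq\vert y\vert+r\vert z\vert,\label{eqn:equiv}\\
\Vert(By-\beta z,\ y)\Vert_r\leq r\,\Vert(y,z)\Vert_r.\label{eqn:step}
\end{gather}
If $r=\sqrt\beta$, then~\eqref{eqn:step} is an equality.
\end{lemma}
\begin{IEEEproof}
On $\X$, put $K=B/(r+\beta/r)$ and $J=(I-K^2)^{1/2}$, so that $\vert Jy\vert^2=\vert y\vert^2-\vert Ky\vert^2\geq\gamma^2\vert y\vert^2$. The form~\eqref{eqn:norm} is $\vert y\vert^2-2r\langle y,Kz\rangle+r^2\vert z\vert^2$. Completing the square first in $y$ and then in $z$ gives
\begin{align}
\Vert(y,z)\Vert_r^2&=\vert y-rKz\vert^2+r^2\vert Jz\vert^2\label{eqn:first}\\
&=\vert Ky-rz\vert^2+\vert Jy\vert^2.\label{eqn:second}
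\end{align}
These expressions show that $\Vert\cdot\Vert_r$ is a seminorm and give the lower bound in~\eqref{eqn:equiv}. The upper bound is the triangle inequality for $(y,0)+(0,z)$.

By the definition of $K$, we have $By-\beta z-rKy=(\beta/r)(Ky-rz)$. Thus~\eqref{eqn:first} yields
\begin{align*}
\Vert(By-\beta z,\ y)\Vert_r^2=(\beta/r)^2\vert Ky-rz\vert^2+r^2\vert Jy\vert^2.
\end{align*}
Since $\beta/r\leq r$, with equality when $r=\sqrt\beta$, comparison with~\eqref{eqn:second} finishes the proof.
\end{IEEEproof}

\emph{Convergence, part (ii).} Here $\gamma>0$, so $\Vert\cdot\Vert_r$ is a norm by~\eqref{eqn:equiv}. Choose $\delta>0$ such that $\vert g(y)\vert\leq(p-r)\gamma\vert y\vert$ whenever $\gamma\vert y\vert\leq\delta$. If $g=0$, take $\delta=\infty$. Let $N(k)=\Vert(e(k),e(k-1))\Vert_r$. If $N(k)\leq\delta$, then $\gamma\vert e(k)\vert\leq N(k)\leq\delta$, and~\eqref{eqn:error} and~\eqref{eqn:step} give
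\begin{align*}
N(k+1)\leq rN(k)+\vert g(e(k))\vert\leq pN(k)\leq\delta.
\end{align*}
Induction proves~\eqref{eqn:contraction}. The bound~\eqref{eqn:rate} follows from~\eqref{eqn:equiv} and $l\Vert y\Vert^2\leq\vert y\vert^2\leq u\Vert y\Vert^2$.

\emph{Step-sizes, parts (i) and (iv).} Since $s=\max\{1+\beta-\alpha\lmin,\ \alpha\lmax-1-\beta\}$, the inequality $r>q$ is equivalent to
\begin{align}
r>\sqrt\beta,\qquad\alpha\lmin>(1-r)(1-\beta/r),\qquad\alpha\lmax<(1+r)(1+\beta/r).\label{eqn:triangle}
\end{align}
(These are the conditions that the Jury test produces; compare~\cite{MRJ25,GTD23}.) Part (i) is the case $r=1$, together with $\lmax\leq\Vert W\Vert\Vert H\Vert\leq u\lambda_n(W)$.

If $q<r<1$, then~\eqref{eqn:triangle} and $\beta/r<r$ give $\alpha\lmin>(1-r)^2$ and $\alpha\lmax<(1+r)^2$. Hence $(\lmax/\lmin)^{1/2}<(1+r)/(1-r)$, that is, $r>q^\star$. It follows that $q\geq q^\star$, which is also trivially true when $q\geq1$. For the step-sizes~\eqref{eqn:optimal} we have $\alpha^\star\lmin=(1-q^\star)^2$ and $\alpha^\star\lmax=(1+q^\star)^2$. Then $s=2q^\star=2\sqrt{\beta^\star}$, and so $q=q^\star$.

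\emph{Exactness, part (iii).} Suppose that~\eqref{eqn:rate} holds near $x^\star$ with $0<p<q$. Multiply any initial errors in $\X$ by $\tau$, divide the resulting trajectory by $\tau$, and let $\tau\downarrow0$. By induction on $k$, the limit exists and solves~\eqref{eqn:error} with $g=0$. Hence every solution of this linear recursion in $\X$ is $O(p^k)$.

If $q>\sqrt\beta$, then $q+\beta/q=s$. Choose a non-zero $y\in\X$ with $By=\pm sy$. Then $e(k)=(\pm q)^ky$ is a solution. If $q=\sqrt\beta$, take the solution with $e(0)=0\neq e(1)$. The equality case of Lemma~\ref{lem:square}, with $r=q$, gives $\vert e(k+1)\vert+q\vert e(k)\vert\geq N(k+1)=q^k\vert e(1)\vert$. Neither solution is $O(p^k)$, a contradiction. \hfill$\blacksquare$

\begin{remark}\label{rem:nonsym}
Symmetry of $W$ is not essential for convergence. Suppose only that $AW=0$, $WA^\top=0$, and that $WH$ restricted to $\X$ has real positive eigenvalues with extremes $\lmin$ and $\lmax$. Triangularize $B$ on $\X$ and rescale the basis so that the off-diagonal part has norm at most $(p-r)\gamma/2$. Declare this basis orthonormal, apply Lemma~\ref{lem:square} to the diagonal part, and move the off-diagonal part into $g$. The proof of (ii) then goes through in the resulting norm. Some sign condition is needed, however. Replacing $W$ by $-W$ in Example~\ref{ex:quadratic} preserves the magnitudes of all eigenvalues, but gives $t(k+1)=(1+\alpha)t(k)$ when $\beta=0$.
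\end{remark}

\subsection{Proof of Proposition~\ref{prop:quadratic}}

Apply Lemma~\ref{lem:square} with $r=q$. By~\eqref{eqn:first} and~\eqref{eqn:step},
\begin{align*}
\vert e(k+1)-qKe(k)\vert\leq N(k+1)\leq q^kN(1).
\end{align*}
Since $K$ has norm at most one, $q^{-k}\vert e(k+1)\vert\leq q^{-(k-1)}\vert e(k)\vert+N(1)$ for $k\geq1$. Summing these inequalities and using $N(1)\leq\vert e(1)\vert+q\vert e(0)\vert$ proves the bound.

For the step-sizes~\eqref{eqn:optimal} we have $\beta=q^2$, and an eigenvector $y$ of $WH$ for $\lmax$ satisfies $By=-2qy$. Substitution shows that the solution with $e(0)=e(1)=y$ is $e(k+1)=(-q)^k\left(1+k(1+q)\right)y$, which attains the bound. \hfill$\blacksquare$

\end{document}
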